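# The exact modulus of continuity for the convergence of the proximal D.C. algorithm and of the semilinear heat equation on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the proximal D.C. algorithm for the Dirichlet problem $-u''=\beta(x,u)+k$ on an interval, together with the associated heat equation. Let $\omega$ be a concave modulus of continuity of $\beta$ in $u$. If $\int_0^1 dr/\sqrt{r\omega(r)}=+\infty$, every bounded trajectory converges ($\beta$ being nondecreasing in $u$ in the case of the algorithm). For every $\omega$ for which the integral is finite, we construct an $x$-dependent nondecreasing $\beta$ with this modulus, and a bounded trajectory whose limit set is a cube of any prescribed dimension, finite or infinite. For $\omega(r)=r\log^p(1/r)$, convergence is thus guaranteed exactly when $p\le2$.

**Keywords:** D.C. functions, proximal algorithm, semilinear elliptic problem, nonconvergent trajectory, Sturm's theorem, Osgood condition.

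## 1. Introduction

This paper determines which moduli of continuity force the whole proximal D.C. sequence to converge in one space dimension. Let $\Omega=(0,1)$, $k\in L^2(\Omega)$ and $j(x,r)=\int_0^r\beta(x,r')\,dr'$. When $j$ is convex in $r$, the Toland critical points of
$$f(u)=\int_\Omega\Big(\tfrac12u'^2-ku\Big)dx-\int_\Omega j(x,u)\,dx,\qquad u\in H_0^1(\Omega),$$
are the solutions of
$$-u''=\beta(x,u)+k.\tag{P}$$
We approximate them by the algorithm, with $\lambda>0$,
$$\tfrac1\lambda(u_{n+1}-u_n)-u_{n+1}''=\beta(x,u_n)+k,\tag{ALG}$$
or by the heat equation
$$u_t-u_{xx}=\beta(x,u)+k,\tag{H}$$
always with zero Dirichlet conditions.

Yassine, Alaa and Elhilali Alaoui (2001, Theorem 6.1) obtain a subsequence of iterates converging to a solution of (P), in any dimension, when $j$ is convex and $0\le j\le cr^2$ with $c$ small. Convergence of the whole sequence is usually deduced from a Łojasiewicz inequality, as in Attouch, Bolte and Svaiter (2013); see Khanh et al. (2026) for D.C. algorithms in Hilbert spaces. Tao (2026) gives finite-dimensional counterexamples for a related splitting method.

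For the heat equation, bounded solutions converge when the nonlinearity is analytic, Simon (1983). In dimension at least two they may fail to converge for smooth nonlinearities, Poláčik and Rybakowski (1996), Poláčik and Simondon (2002). On an interval they converge as soon as the nonlinearity is of class $C^1$, Zelenyak (1968), Matano (1978). We know of no earlier counterexample for (H) or (ALG) on a bounded interval.

Section 2 collects classical facts. In Section 3 we extend Sturm's theorem on sign changes to nonlinearities that may violate Osgood's uniqueness condition. Section 4 proves convergence when $\int_0^1dr/\sqrt{r\omega(r)}$ diverges. Sections 5 and 6 construct the counterexamples for every other concave modulus. In particular, the word "subsequence" cannot be removed from the theorem of Yassine et al., even on an interval with $\beta(x,\cdot)$ Hölder continuous of every exponent less than one.

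## 2. Preliminary results

**DEFINITION 2.1** *A modulus is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ vanishing only at $0$. We put $L(r)=\omega(r)/r$, which is nonincreasing, and consider the condition*
$$\int_0^1\frac{dr}{\sqrt{r\,\omega(r)}}=+\infty.\tag{O}$$
*The function $\beta$ admits the modulus $\omega$ if it is measurable in $x$, $\beta(\cdot,0)$ is bounded and $|\beta(x,r)-\beta(x,r')|\le\omega(|r-r'|)$.*

Condition (O) is known from the strong maximum principle of Vázquez (1984). A *trajectory* is a sequence satisfying (ALG) or a mild solution of (H). It is *bounded* if it is bounded in $L^\infty(\Omega)$ for times $\ge1$.

**PROPOSITION 2.2** *Let $\beta$ admit a modulus, and be nondecreasing in $r$ in the case of (ALG). A bounded trajectory is relatively compact in $C^1[0,1]$ for times $\ge1$. Its limit set is connected and consists of solutions of (P).*

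**Proof.** Linear regularity bounds the trajectory in $C^{1,1/2}$. Moreover,
$$f(u_{n+1})+\tfrac1\lambda\|u_{n+1}-u_n\|_2^2\le f(u_n),\qquad\text{respectively}\qquad \tfrac d{dt}f(u)=-\|u_t\|_2^2.\tag{1}$$
Hence the displacement over a unit of time tends to $0$. This gives connectedness and allows passage to the limit in the equation. ■

**PROPOSITION 2.3** *Assume (O). If $w\in W^{2,\infty}(\Omega)$, $|w''|\le\omega(|w|)$ and $w(x_0)=w'(x_0)=0$ for some $x_0\in[0,1]$, then $w=0$.*

**Proof.** For $x\ge x_0$ put $y(x)=\int_{x_0}^x(x-x')\,\omega(|w(x')|)\,dx'$. Then $|w|\le y$, $y'\ge0$ and $y''\le\omega(y)$, so $y'^2\le2y\,\omega(y)$. By (O), $y=0$. The case $x\le x_0$ is symmetric. ■

**DEFINITION 2.4** *$\mathcal K_N$ is the set of $y\in L^2(\Omega)$ for which there are $0=x_0\le\dots\le x_N=1$ with $(-1)^{i-1}y\ge0$ a.e. on $(x_{i-1},x_i)$.*

This set is weakly closed. Choosing each $x_i$ in turn as large as possible, one sees that $y\notin\mathcal K_N$ if and only if there are ordered sets $E_1<\dots<E_N$ of positive measure with $(-1)^iy>0$ on $E_i$. The following is a weak form of Sturm's theorem (see Angenent, 1988).

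**PROPOSITION 2.5** *$\mathcal K_N$ is invariant under the Dirichlet resolvent $(1-\lambda\partial_x^2)^{-1}$ and under the Dirichlet evolution of $y_t=y_{xx}+V(t,x)y$, for bounded $V$.*

**Proof.** If $y-\lambda y''=z$, then $\int zy>0$ on each nodal interval of $y$. So $y\notin\mathcal K_N$ implies $z\notin\mathcal K_N$. The evolution is the weak limit of time discretizations alternating resolvents with multiplications by positive functions. ■

## 3. Sign changes without uniqueness

In this section $w\in C([t_0,t_2];C^1[0,1])$ vanishes at $x=0,1$ and satisfies
$$|w_t-w_{xx}|\le\omega(|w|).$$
The potential $(w_t-w_{xx})/w$ may be unbounded, so new sign changes could appear where $w$ is small. We show that this cannot happen under (O), as long as $w(t)\ne0$.

Put $w^\varepsilon=w\mathbf 1_{\{|w|>\varepsilon\}}$. We have $w_t-w_{xx}=Vw+g$ with $|V|\le L(\varepsilon)$ and $|g|\le\varepsilon L(\varepsilon)$. Suppose that $r^2L(\varepsilon)\le\eta\le1/8$, and let $U$ be the evolution operator with potential $V$ from $t-r^2$ to $t$. Duhamel's formula gives
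$$|w(t)-Uw^\varepsilon(t-r^2)|\le e^\eta\varepsilon\,(\eta+\Gamma_r*\mathbf 1_E)\le2\varepsilon,\tag{2}$$
where $E=\{x\in\Omega:|w(t-r^2,x)|\le\varepsilon\}$ and $\Gamma_r$ is the heat kernel of $\mathbf R$ at time $r^2$.

A closed interval $J\subset[0,1]$ is called *$(t,\varepsilon)$-small* if $|w(t)|\le\varepsilon$ on at least a quarter of $J$ in measure.

**LEMMA 3.1** *For every $N$ there are $\eta\in(0,1/8]$ and $\Lambda\ge2$ with the following property. Let $r^2L(\varepsilon)\le\eta$ and $w^\varepsilon(t-r^2)\in\mathcal K_N$. Let $J,J'\subset[0,1]$ be intersecting intervals of length $4r$. If $J$ is $(t,\varepsilon)$-small, then $J'$ is $(t-r^2,\Lambda\varepsilon)$-small.*

**Proof.** Rescale and translate so that $r=1$ and $J=[0,4]$. Choose sets $E_1<\dots<E_N$ in $J$, each of measure $1/N$, on which $|w(t)|\le\varepsilon$. Let $\sigma=\pm1$ be the alternating step function attached to $w^\varepsilon(t-1)$ by Definition 2.4.

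We look for a test function with prescribed signs, as in the theory of weak Chebyshev systems (Jones and Karlovitz, 1970). The vectors $\big(\int_{E_i}U(\sigma y)\big)_i$, with $y\ge0$, form a convex cone in $\mathbf R^N$. By Proposition 2.5 this cone omits $((-1)^i)_i$, so it lies in a closed half-space. Thus there is $\xi=\sum\xi_i\mathbf 1_{E_i}$, with $\max|\xi_i|=1$, such that $\sigma U^*\xi\ge0$. By (2),
$$\int|U^*\xi|\,|w^\varepsilon(t-1)|=\int\xi\,Uw^\varepsilon(t-1)\le3\varepsilon.\tag{3}$$

Let $G$ be the Dirichlet heat semigroup at time $1$ on the rescaled interval. There is $c=c(N)>0$ such that $|G\xi|\ge2c$ on a subset of $J'$ of measure $2$. Otherwise, take counterexamples with $c\to0$. Along a subsequence the domains converge to an interval, possibly unbounded, and the functions $\xi$ converge weakly. Their limit is nonzero, since the $E_i$ are ordered and have measure $1/N$. The functions $G\xi$ then converge pointwise to a nonzero real-analytic function. This function would vanish on a set of positive measure, which is impossible.

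Since $\|U^*\xi-G\xi\|_\infty\le e^\eta-1$, we may fix $\eta$ so that $|U^*\xi|\ge c$ on that subset. By (3), $|w^\varepsilon(t-1)|\le3\varepsilon/c$ on at least half of it. Take $\Lambda=\max(2,3/c)$. ■

**THEOREM 3.2** *Assume (O) and the following conditions:*

1. *$w(t)\neq0$ for every $t\in[t_0,t_2]$.*
2. *$w(t)\in\mathcal K_N$ for $t\in[t_0,t_1]$, where $t_0<t_1<t_2$.*

*Then $w(t_2)\in\mathcal K_N$.*

**Proof.** Let $\varepsilon_m=\Lambda^{-m}$, and let $r_m$ be the largest integer power of $2$ not exceeding
$$\min\{1/(4m),\ (\eta/L(\varepsilon_m))^{1/2}\}.$$
Condition (O) means that $\sum L(\varepsilon_m)^{-1/2}=\infty$. Cauchy's condensation test then gives $S_m=r_1+\dots+r_m\to\infty$. Fix $m_0$ such that
$$2r_{m_0}\le t_1-t_0,\qquad\varepsilon_{m_0}+4r_{m_0}\max|w_x|<\min_t\|w(t)\|_\infty.\tag{4}$$
There are arbitrarily large $M$ such that $S_M+r_M\ge S_m+r_m$ for all $m\le M$. For such an $M$,
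$$d_m:=4(S_M-S_m+r_M)\ge4r_m\qquad(m\le M).$$
Take $M$ so large that $d_{m_0}\ge1$, and let $m_1\ge m_0$ be the largest index with $d_{m_1}\ge1$. Then $\sum_{m_1<m\le M}r_m^2\le r_{m_0}$.

We prove by induction that $w^{\varepsilon_M}\in\mathcal K_N$ at the times of the grid $t_2-r_M^2\mathbf N$ in $[t_0,t_2]$. This holds up to $t_1$. Suppose it holds up to a grid time $t$ with $t_1<t+r_M^2\le t_2$. At these times we also have $w^{\varepsilon_m}\in\mathcal K_N$ for all $m\le M$.

*No interval of length $4r_M$ is $(t,\varepsilon_M)$-small.* Suppose that $Y_M$ is one. Put $\tau_M=t$ and $\tau_{m-1}=\tau_m-r_m^2$ for $m>m_1$. These are grid times in $[t_0,t]$. Let $Y_{m-1}$ be the closed $4r_m$-neighbourhood of $Y_m$ in $[0,1]$, so that $|Y_m|\ge\min(1,d_m)\ge4r_m$.

If all subintervals of $Y_m$ of length $4r_m$ are $(\tau_m,\varepsilon_m)$-small, Lemma 3.1 shows that those of $Y_{m-1}$ are $(\tau_{m-1},\varepsilon_{m-1})$-small. The same then holds for the length $4r_{m-1}$, which is a multiple of $4r_m$. We arrive at $Y_{m_1}=[0,1]$. Every interval of length $4r_{m_1}$ now contains a point where $|w(\tau_{m_1})|\le\varepsilon_{m_1}$, contrary to (4).

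Apply (2) between $t$ and $t+r_M^2$, with $\varepsilon=\varepsilon_M$. The set $E$ has measure less than $r_M$ in every interval of length $4r_M$, so
$$\Gamma_{r_M}*\mathbf 1_E\le(4\pi)^{-1/2}+\operatorname{erfc}(1)<\tfrac12.$$
Hence $|w(t+r_M^2)-Uw^{\varepsilon_M}(t)|<\varepsilon_M$. Wherever $w^{\varepsilon_M}(t+r_M^2)\neq0$, it therefore has the sign of $Uw^{\varepsilon_M}(t)\in\mathcal K_N$. This completes the induction. Finally, let $M\to\infty$. ■

## 4. Convergence of bounded trajectories

**THEOREM 4.1** *Assume the following conditions:*

1. *$\beta$ admits a modulus satisfying (O), and $k\in L^2(\Omega)$.*
2. *In the case of (ALG), $\beta$ is nondecreasing in $r$.*

*Then every bounded trajectory converges in $C^1[0,1]$ to a solution of (P).*

**Proof.** We compare the trajectory with an intermediate equilibrium, following Matano (1978). By Proposition 2.3, a solution of (P) is determined by its derivative at $0$. If the connected limit set is not a point, it thus contains $y_-,y,y_+$ with $y_-'(0)<y'(0)<y_+'(0)$. The functions $y_\pm-y$ have only simple zeros in $[0,1]$. Let $N_\pm$ be their numbers of nodal intervals. By symmetry, assume $N=N_+\le N_-$. Then $y_--y\notin\mathcal K_N$.

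Put $w=u-y$. Whenever $u$ is sufficiently close to $y_+$ in $C^1$, we have $w\in\mathcal K_N$. This property persists at all later times. For (ALG),
$$w_{n+1}-\lambda w_{n+1}''=w_n+\lambda\big(\beta(x,u_n)-\beta(x,y)\big),$$
and the right-hand side has the sign of $w_n$, so Proposition 2.5 applies. For (H), $w(t)$ is never zero, since otherwise (1) would make $u$ constant from that time on. Hence Theorem 3.2 applies.

Since $\mathcal K_N$ is closed, $y_--y\in\mathcal K_N$, a contradiction. ■

**REMARK 4.2** Yassine et al. replace $j$ at step $n$ by approximations $j_n\uparrow j$ with $|\partial_rj_n|\le n$. We understand these as $j_n(x,r)=\inf_{r'}\{j(x,r')+n|r-r'|\}$, $n\ge1$, whose derivatives are truncations of $\beta$. Quadratic Moreau envelopes are not considered here. If $j$ is convex and $0\le j\le cr^2$ with $c<\pi^2/2$, the decrease of the energy bounds the iterates in $H_0^1\subset L^\infty$. The truncation is then eventually inactive, and under (O) Theorem 4.1 gives convergence of their whole sequence. In the examples below $0\le\beta\le1$, so $j_n=j$.

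## 5. An oscillating solution on the half-line

We treat both dynamics together.

- In discrete time, $t\in\mathbf N$, $\theta=1$, $Dw(t)=w(t)-w(t-1)$ and $\dot w(t)=w(t+1)-w(t)$.
- In continuous time, $t\ge0$, $\theta=0$ and $Dw=\dot w=\partial_tw$.

Primes denote derivatives in a variable $s\ge0$. Given smooth functions $\alpha(s)$ and $Q(s)$ with $0<\alpha\le1$ and $|Q|\le1/8$, put
$$p[w](t)=(\alpha Dw-w''+Qw)(t+\theta).$$
We seek a nonconvergent $w$, decaying in $s$, such that $p[w]$ is a monotone Lipschitz function of $w$ at each $s$.

Fix $\gamma=1/200$. In the manner of von Neumann and Wigner (1929), let
$$\varphi(s)=\cos s\,\exp\Big(-2\gamma\int_0^s\sin^22s'\,ds'\Big).$$
Then $\varphi'(0)=0$, $\varphi(s+\pi)=-e^{-\gamma\pi}\varphi(s)$ and $\varphi''+P\varphi=0$, where
$$P=1+4\gamma\sin4s-16\gamma\sin^3s\cos s-4\gamma^2\sin^42s\in[3/4,5/4].$$
Floquet theory gives a second solution $\chi$ with $\chi(s+\pi)=-e^{\gamma\pi}\chi(s)$ and $\varphi'\chi-\varphi\chi'=1$. On $(\pi/2,3\pi/2)$ the ratio $\chi/\varphi$ decreases from $+\infty$ to $-\infty$. Fix compact intervals $J<I$ there, with $\varphi\chi>0$ on $J$ and $\varphi\chi<0$ on $I$.

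**LEMMA 5.1** *There is a smooth nonvanishing function $y$ on $J$, with $-y''/y\ge P$, equal to $\varphi$ near the left end and to a positive multiple of $\chi$ near the right end. There is such a function on $I$ joining $\chi$ to a positive multiple of $-\varphi$.*

**Proof.** Let $(y_1,y_2)$ be $(\varphi,\chi)$ or $(\chi,-\varphi)$. The ratio $\xi=y_2/y_1$ is positive and strictly decreasing. Take $y=y_1\Theta(\xi)$, where $\Theta$ is smooth, positive and concave, equal to $1$ near $\max\xi$ and to a multiple of $\xi$ near $\min\xi$. Then $-y''/y=P-\Theta''\xi'^2/\Theta$. ■

Given positive numbers $\mu_i$, put
$$e_i(t)=e^{-\nu_it},\qquad c_i=(-1)^i(1+2^{-i}),\qquad a(t)=\sum_{i\ge1}c_i(1-e_i(t)),\qquad T_n=\lceil\mu_{n+1}^{-1/2}\rceil.$$
Here $\nu_i=\log(1+\mu_i)$ if $\theta=1$ and $\nu_i=\mu_i$ if $\theta=0$, so that $De_i=-\mu_ie_i$. The oscillation of such lacunary series goes back to Hardy (1907).

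The sequence $(\mu_n)$ is called *admissible* if each $\mu_n$ lies below a positive threshold depending only on $\alpha,Q,\mu_1,\dots,\mu_{n-1}$. The thresholds are determined in the next proof. They include $\mu_1\le1/4$ and $\mu_{n+1}\le\mu_n^2$.

**THEOREM 5.2** *There is an absolute constant $C_0\ge1$ with the following property. For every admissible sequence there is a function $w(t,s)$, of class $C^2$ in $s$ (and $C^1$ in $t$ if $\theta=0$), with $w(0,\cdot)=0$ and $w'(\cdot,0)=0$, such that:*

1. *For all $s,t,t'$ there is $\vartheta\in[0,C_0]$ with $p[w](t,s)-p[w](t',s)=\vartheta\,(w(t,s)-w(t',s))$.*
2. *$|w|+|\dot w|+|p[w]|\le Ce^{-\gamma s/2}$ for some $C$, and the families $w(t,\cdot)$ and $p[w](t,\cdot)$ are equicontinuous.*
3. *$w(t,\cdot)-a(t)\varphi$ converges uniformly as $t\to\infty$.*
4. *Uniformly for $T_{n-1}\le t\le T_n$, as $n\to\infty$, we have $a(t)=-\frac13-e_n(t)+o(1)$ for even $n$, and $a(t)=-\frac43+e_n(t)+o(1)$ for odd $n$.*

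**Proof.** We superpose modes which resemble $\varphi$ on longer and longer intervals. Far away, each mode is made to decay by changing the potential in certain windows. In each window, $w$ moves monotonically while these changes act and never returns to the values it has left. The changes can therefore be read as a nonlinearity.

Put $V=P+Q$ and $\rho=\alpha+\theta V\in(0,3]$. Then
$$p[z](t)-Vz(t)=\mathcal Lz(t+\theta),\qquad\text{where }\ \mathcal Lz=\rho Dz-z''-Pz.\tag{5}$$
The constants $c,C$ may depend on $\alpha$ and $Q$, unless they are called absolute.

*Step 1. Linear modes.* Let $\varphi_\mu$ solve
$$y''+(P+\mu\rho)y=0\tag{6}$$
with the Cauchy data of $\varphi$ at $0$. Variation of constants gives
$$\varphi_\mu=\Big(1-\mu\int_0^s\rho\chi\varphi_\mu\Big)\varphi+\Big(\mu\int_0^s\rho\varphi\varphi_\mu\Big)\chi.$$
On a range $\mu e^{2\gamma s}\le\text{const}$, the function $Y=e^{\gamma s}|\varphi_\mu|$ satisfies $Y\le C+C\int_0^s(\mu+e^{-2\gamma s'})Y\,ds'$. It is thus bounded, by Gronwall's lemma. Substituting back, and writing $M(s)=\int_0^s\rho\varphi^2$, we obtain on this range
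$$\varphi_\mu=\varphi+\mu M(s)\chi+o(1)e^{-\gamma s}\qquad(\mu\to0).\tag{7}$$

*Step 2. Modified modes.* Let $M=M(\infty)$ and let $\tau$ be a large absolute constant. Let $m_n$ be the least integer with $\mu_nMe^{2\gamma\pi m_n}\ge\tau$. Put
$$I_n=I+m_n\pi=[s_n,s_n'],\qquad J_m=J+m\pi.$$
The *windows of rank $n$* are $I_n$ and the $J_m$ with $m_n<m\le m_{n+1}$. They all lie in $[s_n,s_{n+1})$. On windows, $|\varphi|$ is comparable to $e^{-\gamma s}$. Also $e^{-\gamma s}\ge c\sqrt{\mu_n}$ for $s\le s_n'$.

We first define a model $\Psi_i$ on $[s_i,\infty)$, using translates and multiples of the two functions of Lemma 5.1. It starts as $\mu_iM\chi$ and is joined across $I_i$ to a multiple of $\varphi$. For each $n>i$, it is joined across $J_{m_n}$ to a multiple of $\chi$, then across $I_n$ to a multiple of $\varphi$. Elsewhere it solves $y''+Py=0$. On windows of rank $n\ge i$, it has the sign of $(-1)^{n-i+1}\varphi$.

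The mode $\psi_i$ equals $\varphi_{\mu_i}$ on $[0,s_i]$. On each later gap between windows, it solves (6), with $\mu=\mu_i$ and the Cauchy data of $\Psi_i$ at the left end of the gap. On a window of rank at least $i$, put
$$\psi_i=\Psi_i+\eta(y_--\Psi_-)+(1-\eta)(y_+-\Psi_+).$$
Here $y_\pm$ are the adjacent solutions of (6), and $\Psi_\pm$ the corresponding multiples of $\varphi$ or $\chi$, all continued across the window. The function $\eta$ is a translate of a fixed smooth cutoff passing from $1$ to $0$ inside the window.

The $C^2$ norm of $\psi_i-\Psi_i$ on the window, divided by $\min|\Psi_i|$ there, is $O(\mu_i)$. The exception is $I_i$, where (6) and (7) give $O(1/\tau)+o(1)$. Fix $\tau$ large, and then take the $\mu_i$ small. We obtain
$$-\psi_i''+Q\psi_i=V_i\psi_i+\mu_i(\alpha+\theta V_i)\psi_i,\qquad\tfrac14\le V_i\le C_1,\tag{8}$$
where $C_1$ is absolute, $V_i$ is continuous, and $V_i=V$ outside the windows of rank at least $i$.

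For admissible sequences, the following hold on windows of rank $n$:
$$c_i\psi_i\ \text{ has the sign of }\ (-1)^{n+1}\varphi\qquad(i\le n+1),\tag{9}$$
$$1-2^{-n-5}\le\psi_{n+1}/\varphi\le C,\qquad|\psi_i/\varphi-1|\le2^{-i-4}\quad(i\ge n+2).\tag{10}$$
For $\psi_{n+1}$ on $J_m$, this uses (7) and $\varphi\chi>0$. The other cases of (10) use only that $\varphi_\mu\to\varphi$ on the previously fixed interval $[0,s_{i-1}']$.

We may also require $|\psi_i-\varphi|\le2^{-i}e^{-\gamma s}$ on that interval. On $[s_n,s_{n+1}]$, with $s_0=0$, the construction gives $|\psi_i|\le C^{n+1}e^{-\gamma s}$ for $i\le n+1$. Taking $s_n$ large enough, we get
$$\sum_{i\le n+1}|\psi_i|+\sum_{i\ge n+2}|\psi_i-\varphi|\le Ce^{-\gamma s/2}\quad\text{on }[s_n,s_{n+1}].\tag{11}$$

*Step 3. Superposition.* Put $\bar w=\sum c_i(1-e_i)\psi_i$. By (8),
$$p[\bar w]=\sum c_i\mu_i(\alpha+\theta V_i)\psi_i+\sum c_i(1-e_i)V_i\psi_i.\tag{12}$$
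Thus $p[\bar w]=V\bar w+\kappa(s)+R_0$, where $\kappa$ does not depend on $t$ and
$$R_0=-\sum c_ie_i(V_i-V)\psi_i.$$
This last sum is supported in the windows. Only its terms with $i\le n$ are nonzero on $[0,s_{n+1}]$.

*Step 4. Corrections.* We remove $R_0$ from $[0,s_{n+1}]$ for $t\ge T_n$. We use the classical method of solving the heat equation in the space direction with Gevrey data (see Jones, 1977). Let $\zeta$ be of Gevrey class $3/2$, with $\zeta=0$ on $(-\infty,-1]$ and $\zeta=1$ on $[0,\infty)$. Let $KF$ denote the solution of $y''+Py=F$ with zero Cauchy data at $0$.

Given $R_{n-1}$, define on $[0,S]$, where $S=s_{n+1}'$,
$$F_n=\zeta(t-T_n)\,R_{n-1}\mathbf 1_{\{s\le s_{n+1}\}},\qquad y_n(t)=\sum_{l\ge0}(K\rho)^lKD^lF_n(t-\theta),$$
with $F_n=0$ for $t<0$. The series is estimated below; it satisfies $\mathcal Ly_n(t+\theta)=-F_n(t)$. Let $z_n=\eta y_n$, where $\eta$ passes from $1$ to $0$ inside $I_{n+1}$, and put
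$$R_n=R_{n-1}+\mathcal Lz_n(\cdot+\theta).$$
Then $R_n$ is again supported in the windows, which makes $F_{n+1}$ continuous. Moreover,
$$R_n=(1-\zeta(t-T_n))R_{n-1}\quad\text{on }[0,s_{n+1}].\tag{13}$$

Say that $F$ is of type $(A,B,\nu)$ if $|D^lF|\le AB^l\,l!^{3/2}e^{-\nu t}$ for all $l\ge0$. In discrete time, the case $l=0$ implies the others with $B=4$. Assume inductively that each $\mathcal Lz_i$, $i<n$, is of some type $(\cdot,\cdot,\nu_i)$. These functions depend only on $\mu_1,\dots,\mu_n$. By Step 3 and Leibniz's rule, $F_n$ is of type $(A,B,\nu_n)$, with $A$ and $B$ *independent of $\mu_{n+1}$*.

The kernel of $K$ is bounded by $(s-s')e^{2(s-s')}$. Hence the norm of $(K\rho)^lK$ on $C[0,S]$ is at most $e^{2S}3^lS^{2l+2}/(2l+2)!$. We also have
$$(l+l')!\le2^{l+l'}l!\,l'!,\qquad(2l+2)!\ge l!^2,\qquad\sum_lX^l/\sqrt{l!}\le\sqrt2\,e^{X^2}.$$
It follows that $y_n$ is of type $(e^{C_nS^4},3B,\nu_n)$, with $C_n$ independent of $\mu_{n+1}$. The equation for $y_n$ gives bounds of the same form for $y_n''$, $y_n'$ and $\mathcal Lz_n$. This closes the induction.

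Now $S=O(\log(1/\mu_{n+1}))$, whereas the four functions in (14) below vanish for $t<T_n-1$, and $T_n\ge\mu_{n+1}^{-1/2}$. For all small enough $\mu_{n+1}$, therefore,
$$|z_n|+|\dot z_n|+|p[z_n]|+|\dot p[z_n]|\le\mu_{n+1}^2\,e_{n+1}(t)\,\mathbf 1_{\{s\le s_{n+1}'\}}.\tag{14}$$
Put $w=\bar w+\sum z_n$; the sum is locally finite in $t$. By (5) and (13),
$$p[w]=Vw+\kappa\quad\text{outside the windows, and on windows of rank $n$ for }t\ge T_n.\tag{15}$$

*Step 5. Proof of assertion 1.* Outside the windows, it follows from (15). Fix $s$ in a window of rank $n$, and let $\sigma$ be the sign of $(-1)^{n+1}\varphi(s)$.

First let $t\le1/\mu_{n+1}$, and put $H=\sum_{i\le n+1}|c_i\psi_i\dot e_i|$. Since $|\dot e_i|\ge\mu_ie_i/2$, we have $H\ge c\mu_{n+1}^{3/2}$. On $I_n$ we also have $H\ge c\mu_n^{3/2}e_n$.

By (8), (9) and (12), the modes $i\le n+1$ contribute $H$ to $\sigma\dot w$, and between $H/4$ and $C_1H$ to $\sigma\dot p[w]$. The later modes and the $z_i$ with $i\ge n$ contribute $O(\mu_{n+1}^2)$. The correction $z_{n-1}$ contributes at most $\mu_n^2e_n$, and only on $I_n$. Earlier corrections vanish at $s$. These errors total at most $H/8$, so with $C_0=2C_1$,
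$$\sigma\dot w>0,\qquad0\le\dot p[w]/\dot w\le C_0\qquad(t\le1/\mu_{n+1}).\tag{16}$$

Next we show that
$$\sigma w(t)\ge\sigma w(T_n)\qquad(t\ge T_n).\tag{17}$$
By (16), only $t>1/\mu_{n+1}$ needs attention. The contribution of the modes $i\le n$ to $\sigma w$ increases with $t$. That of the other modes is $|\varphi|\,\Sigma(t)$, where
$$\Sigma(t)=\sum_{i\ge n+1}(-1)^{i-n-1}b_i(1-e_i(t)),\qquad b_i=|c_i|\psi_i/\varphi.$$
By (10), $b_i-b_{i+1}\ge2^{-i-2}$. The series is alternating with decreasing terms, so
$$\Sigma(t)\ge(b_{n+1}-b_{n+2})(1-e_{n+1}(t))\ge2^{-n-5},\qquad\Sigma(T_n)\le C\mu_{n+1}T_n\le C\sqrt{\mu_{n+1}}.$$
We may require $e_n(T_n)\le\mu_{n+1}$. By (14), the corrections at $s$ then total $O(\mu_{n+1})=O(\sqrt{\mu_{n+1}}\,|\varphi|)$ at all times $\ge T_n$. This proves (17) for small $\mu_{n+1}$.

Assertion 1 holds for $t,t'\le T_n$ by (16), and for $t,t'\ge T_n$ by (15). If $t<T_n<t'$, the increments of $\sigma w$ over $[t,T_n]$ and $[T_n,t']$ are both nonnegative, by (16) and (17). Adding the two relations gives the assertion.

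*Step 6. The remaining assertions.* The tails of the alternating series $a(t)$ are bounded by $2$. The bound in assertion 2 thus follows from (11), (12) and (14). Next,
$$w-a(t)\varphi=\sum c_i(1-e_i)(\psi_i-\varphi)+\sum z_n.$$
Both series converge uniformly in $t$, locally in $s$, and each $z_n$ tends to $0$ as $t\to\infty$. By (12), $p[w]-a(t)V\varphi$ has a similar expansion. Together with the decay in $s$, this gives equicontinuity and assertion 3.

Finally, for $T_{n-1}\le t\le T_n$,
$$a(t)=\sum_{i\le n}c_i-c_ne_n(t)+O\big(n\,e_{n-1}(T_{n-1})+\mu_{n+1}T_n\big),$$
which gives assertion 4. ■

## 6. Nonconvergent approximations of semilinear elliptic problems

When (O) fails, the half-line can be compressed into a bounded interval without exceeding the modulus $\omega$.

**THEOREM 6.1** *Let $\omega$ be a modulus for which (O) fails. Let $\lambda,c>0$ and $d\in\{1,2,\dots,\infty\}$. For each of (ALG) and (H) there are $\beta$, $k\in C_c(\Omega)$ and $u_0\in C_c^\infty(\Omega)$ such that:*

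1. *$\beta$ is continuous on $[0,1]\times\mathbf R$, is nondecreasing in $r$ and admits the modulus $\omega$. Moreover, $0\le\beta\le1$ and $0\le j(x,r)\le cr^2$.*
2. *The sequence (ALG) starting at $u_0$, respectively some classical solution of (H) starting at $u_0$, is bounded and has the limit set*
$$\Big\{u_*+\sum_{q=1}^dy_q\Phi_q:\ 0\le y_q\le1\Big\},$$
*where the $\Phi_q$ are nonzero and have disjoint supports. This set is homeomorphic to $[0,1]^d$.*

**Proof.** For (H), take $\lambda=1$. Choose $d$ intervals $\Omega_q\subset(1/3,2/3)$ with disjoint closures. We first work in one of them, with centre $x_q$.

*Step 1. Change of variable.* For $0<A_0\le1$ put
$$A(s)=A_0e^{-\gamma|s|/2},\qquad\ell_0(s)=\big(C_0/L(A(s))\big)^{1/2}.$$
Since $\omega$ is nondecreasing and $L$ nonincreasing, $\log\ell_0$ is $\gamma/4$-Lipschitz. Mollifying it and adding $\gamma/4$, we obtain a smooth even function $\ell$ with
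$$\ell_0\le\ell\le2\ell_0,\qquad|(\log\ell)'|\le\gamma/4,\qquad|(\log\ell)''|\le\gamma.$$
Furthermore,
$$\int_0^\infty\ell_0\,ds=\frac{2\sqrt{C_0}}\gamma\int_0^{A_0}\frac{dr}{\sqrt{r\omega(r)}}\longrightarrow0\qquad(A_0\to0),$$
and $\sup\ell_0\to0$ as well. For small $A_0$, the relation $|x-x_q|=\int_0^s\ell$ thus describes an open interval $\Omega_q'\subset\Omega_q$. The functions
$$\alpha=\ell^2/\lambda,\qquad Q=\ell^{1/2}(\ell^{-1/2})''$$
then satisfy the hypotheses of Section 5. We also require $\omega(A_0)\le\min(1,c/2)$ and $A_0\le1/q$.

Let $w$ be given by Theorem 5.2, for an admissible sequence to be chosen in Step 3. Put $v(t,x)=\delta\sqrt{\ell(s)}\,w(t,s)$ on $\Omega_q'$. Direct computation gives
$$G(t,x):=(\lambda^{-1}Dv-v_{xx})(t+\theta,x)=\delta\ell^{-3/2}p[w](t,s).$$
By assertion 2 of Theorem 5.2, for small $\delta>0$,
$$|v|,\,|\dot v|\le A/2,\qquad|G|\le A/\ell^2\le\omega(A).$$
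Hence $v$, $\dot v$ and $v_{xx}$ tend to $0$ at the ends of $\Omega_q'$, uniformly in $t$. The distance to the ends is at least $\ell(0)e^{-\gamma s/4}$, while $|v|\le e^{-\gamma s/2}$. So the limit of $v_x$ there is also $0$, and $v$ extends by zero to a $C^2$ function of $x$.

*Step 2. The nonlinearity.* Let $[r]$ be the projection of $r$ onto $[-A/2,A/2]$. We use an extension formula of McShane type:
$$B(x,r)=\sup_t\big\{G(t,x)-C_0\ell^{-2}\,(v(t,x)-[r])_+\big\}.$$
By assertion 1 of Theorem 5.2, $B(x,v(t,x))=G(t,x)$. By assertion 2, $B$ is continuous. It is nondecreasing in $r$, and since $C_0\ell^{-2}\le L(A)$,
$$|B(x,r)-B(x,r')|\le L(A)\min(|r-r'|,A)\le\omega\big(\min(|r-r'|,A)\big).$$
In particular $|B|\le2\omega(A)$, so $B$ extends continuously by zero outside $\Omega_q'$.

We now add the functions built on the different intervals, and still call the sums $v$ and $B$. When $d=\infty$, the condition $A_0\le1/q$ preserves their regularity. Take $u_0\in C_c^\infty(\Omega)$ equal to $1$ on $[1/3,2/3]$, and set
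$$u=u_0+v,\qquad\beta(x,r)=B(x,r-1)-B(x,-1),\qquad k=B(\cdot,-1)-u_0''.$$
Then $u$ is a bounded trajectory starting at $u_0$. We have $\beta=0$ for $r\le1/2$ and $0\le\beta\le\min(1,c/2)$. This gives assertion 1.

*Step 3. The limit set.* We mark the objects attached to $\Omega_q$ by a superscript $q$. Let $\Phi_q=-\delta\sqrt\ell\,\varphi$ on $\Omega_q'$, extended by zero. By Theorem 5.2, for some function $u_*$,
$$u(t)-\sum_q\big(-\tfrac13-a^q(t)\big)\Phi_q\longrightarrow u_*\quad\text{uniformly},$$
and each coefficient has all its limit points in $[0,1]$. It remains to choose the sequences $(\mu_n^q)_n$ so that every point of $[0,1]^d$ is a limit.

Let $(y^l)_{l\ge1}$ be a dense sequence in $(0,1)^d$. At stage $l$, consider the indices $q\le\min(l,d)$, and write $n=2(l-q+1)$. Choose $\mu_{n-1}^q$ below its threshold and, if $n>2$, so small that $T_{n-2}^q\ge t_{l-1}$. Then choose a large integer $t_l\ge l$ and define $\mu_n^q$ by
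$$e_n^q(t_l)=y_q^l.$$
These finitely many numbers $\mu_n^q$ are of order $1/t_l$. For large $t_l$ they lie below their thresholds and satisfy $T_{n-1}^q\le t_l$.

Thus $T_{n-1}^q\le t_l\le T_n^q$ with $n$ even. By assertion 4 of Theorem 5.2, $-\frac13-a^q(t_l)-y_q^l\to0$ for every $q$. The limit set is therefore the whole cube. ■

**COROLLARY 6.2** *For a modulus $\omega$ and $\lambda>0$, the following properties are equivalent:*

1. *$\omega$ satisfies (O).*
2. *For every $\beta$ nondecreasing in $r$ and admitting $\omega$, and every $k\in L^2(\Omega)$, all bounded sequences (ALG) converge.*
3. *For every $\beta$ admitting $\omega$ and every $k\in L^2(\Omega)$, all bounded solutions of (H) converge.*

*If $\omega(r)=r\log^p(1/r)$ near $0$, with $p\ge0$, they hold exactly when $p\le2$.*

**Proof.** Combine Theorems 4.1 and 6.1. ■

**REMARK 6.3** The threshold differs from Osgood's uniqueness condition $\int_0^1dr/\omega(r)=+\infty$, which corresponds to $p\le1$. Uniqueness for the Cauchy problem (H) is neither used in Theorem 4.1 nor claimed in Theorem 6.1. The sequence (ALG) is always determined by $u_0$. Our examples depend on $x$, and we do not know the threshold for nonlinearities of the form $\beta(u)+k(x)$.
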